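\documentclass[a4paper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{\Vert #1\Vert_{\infty}}

\begin{document}

\title{Adaptive confidence bands for arbitrary fixed designs and Gaussian errors: a fourth root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much an honest confidence band can gain from adaptation. For every fixed design, every Gaussian error covariance and every symmetric convex class, a band at $N$ points improves on a linear band of deterministic width by at most a factor of order $(\log N)^{1/4}$, even at the centre of the class. This factor is attained by H\"older balls with equispaced design and stationary errors, for which the separation needed for adaptation falls below the minimax rate. For H\"older balls with independent errors the two have the same order under every design, and we compute that order. For confidence sets in a normed space of dimension $d$, the largest possible gain lies between $(\log d)^{1/4}$, its order for the sup-norm, and $d^{1/4}$, its order for the Euclidean norm.
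\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}
\label{model}
Y_i=f(x_i)+\varepsilon_i,\qquad 1\le i\le n,
\end{equation}
in which $n\ge 2$, the design points $x_i$ are arbitrary, and $\varepsilon$ is a centred Gaussian vector with a known invertible covariance matrix $\Gamma$. Probabilities and expectations under $f$ are written $P_f$ and $E_f$. Mass\'e and Meiniel \cite{MM} treat the case $x_i=i/n$, $\Gamma=\sigma^2I$, which we call the standard model.

Our main theorem holds for any parameter space $\F$ which is convex and symmetric, meaning that $\F=-\F$. H\"older balls on $[0,1]$ are the leading example. For $t>0$, let $k=k(t)$ be the largest integer strictly smaller than $t$, and put
$$
\Vert f\Vert_{\mathcal{C}^t}=\max\left(\max_{0\le j\le k}\sn{f^{(j)}},\ \sup_{x\ne y}\frac{|f^{(k)}(x)-f^{(k)}(y)|}{|x-y|^{t-k}}\right).
$$
When $t$ is not an integer, this is equivalent to the wavelet norm used in \cite{MM}. Given a radius $B_t>0$, the ball and its minimax risk are
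$$
\Sigma(t)=\{f:\Vert f\Vert_{\mathcal{C}^t}\le B_t\},\qquad R_n(t)=\inf_{\hat f}\sup_{f\in\Sigma(t)}E_f\sn{\hat f-f}.
$$
The symbol $\simeq$ denotes equality up to constant factors. In the standard model, $R_n(t)\simeq r_n(t)=(\log n/n)^{t/(2t+1)}$, a rate which goes back to Stone \cite{Stone}. Ga\"iffas \cite{Gaiffas} treats inhomogeneous random designs.

We shall need the order of $R_n(t)$ for an arbitrary design when $\Gamma=\mathrm{diag}(\sigma_i^2)$. Partition $[0,1]$ into intervals $I_1,\dots,I_M$ of length $1/M$, and set
$$
\lambda_l=\min_{p}\sum_{i:\,x_i\in I_l}\frac{p(x_i)^2}{\sigma_i^2},\qquad S(t,M)=\sum_{l=1}^M\exp\left(-M^{-2t}\lambda_l\right),
$$
where $p$ runs over the polynomials of degree at most $k(t)$ with $\sup_{I_l}|p|=1$. If $M>n$, some interval contains no design point, so $S(t,M)\ge1$. The next theorem is proved in section~\ref{secind}.

\begin{theorem}
\label{thrate}
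Let $\Gamma$ be diagonal, and let $M_n(t)$ be the smallest $M\ge1$ such that $S(t,M)>1/2$. Then, for every design in $[0,1]$,
$$R_n(t)\simeq M_n(t)^{-t},$$
with constants depending only on $t$ and $B_t$.
\end{theorem}

Let us turn to bands. Throughout, $\alpha,\beta>0$ are fixed and satisfy $2\alpha+\beta<1$.

\begin{definition}[Honesty]
A band $C_n$ is a family of intervals $C_n(y)$ computed from the data. It is honest over a class $\mathcal{P}$ if $P_f(f(y)\in C_n(y)\text{ for all }y)\ge1-\alpha$ for every $f\in\mathcal{P}$.
\end{definition}

\begin{definition}[Width]
Let $|C_n(y)|$ be the length of $C_n(y)$. The band has width $w$ on $\mathcal{P}$ if $P_f(\sup_y|C_n(y)|\le w)\ge1-\beta$ for every $f\in\mathcal{P}$.
\end{definition}

Fix $0<r<s$ and $B_s\le B_r$, so that $\Sigma(s)\subset\Sigma(r)$. In the standard model, no band which is honest over $\Sigma(r)$ has width of order $r_n(s)$ on $\Sigma(s)$; see Low \cite{Low} and Genovese and Wasserman \cite{GW}. One remedy is to assume self-similarity \cite{GN,Bull,CCK,PR}. Another, due to Hoffmann and Nickl \cite{HN}, is to remove a shell around $\Sigma(s)$. With $d$ the sup-norm distance and $\rho\ge0$, the remaining model is
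$$
\mathcal{P}(\rho)=\Sigma(s)\cup\{f\in\Sigma(r):d(f,\Sigma(s))\ge\rho\}.
$$
In particular $\mathcal{P}(0)=\Sigma(r)$.

\begin{definition}[Adaptivity]
A band is adaptive over $\mathcal{P}(\rho)$, with constant $L$, if it has width $LR_n(s)$ on $\Sigma(s)$ and width $LR_n(r)$ on $\mathcal{P}(\rho)$.
\end{definition}

In \cite{HN,MM} the diameter is controlled in expectation. By Markov's inequality our lower bounds apply to that notion too. Our constructions control the diameter in probability.

The theorem of \cite{MM} says that, in the standard model with $r>1/2$, the smallest $\rho$ which permits an honest adaptive band is of order $r_n(r)$. Thus a testing radius coincides with an estimation risk, logarithm included. This coincidence is the reason why bands do not adapt. It fails for Euclidean confidence balls, which gain a factor $d^{1/4}$ in dimension $d$ \cite{Li,Baraud,RvdV}. Is it a property of the sup-norm, or only of the standard model? The proofs in \cite{HN,MM} do not tell, since they need many bumps with independent likelihood ratios.

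For an interval at one point, there is a general answer. By the work of Donoho \cite{Donoho}, Low \cite{Low}, Cai and Low \cite{CL} and Armstrong and Koles\'ar \cite{AK}, an honest interval over a symmetric convex class gains at most a constant factor at $f=0$ over a linear interval of fixed length. Used at $N$ points with a union bound, this theory leaves a factor $(\log N)^{1/2}$. The same loss appears in the general results of Goldenshluger, Juditsky and Nemirovski on unions of convex hypotheses \cite{GJN} and of Juditsky and Nemirovski on sup-norm estimation \cite{JN}. We know of no better general bound. In the Euclidean norm, Jia and Polyanskiy \cite{JP} compare testing with estimation, up to a logarithm, for convex sets invariant under all changes of coordinate signs. The detection radius of general sets is also studied in \cite{APV}.

We show that the exact order of the largest gain is $(\log N)^{1/4}$. The proof optimises the $N$ linear estimators jointly. The dual of that convex program is a sub-Gaussian prior with at most $2N$ atoms, which takes the place of the disjoint bumps. Section~\ref{secmain} states the results and derives them from a few auxiliary statements, which are proved in section~\ref{secaux}.

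\section{Width of honest and adaptive confidence bands}
\label{secmain}

\subsection{The main result}

For $N\ge1$ and $0<\delta\le1$, let
$$
K(N,\delta)=\sqrt2\,\max\left(1,\frac{\log(2N)}{\log(1+4\delta^2)}\right)^{1/4}.
$$

\begin{theorem}
\label{thmain}
Let $\F$ be a symmetric convex class of real functions on any set, and consider model~\eqref{model} with any design and any $\Gamma$. Let $C_n$ be a band at the points $y_1,\dots,y_N$ which is honest over $\F$. Suppose that, for some $w_1,\dots,w_N>0$,
$$
P_0\left(|C_n(y_j)|\le w_j\text{ for all }j\right)\ge1-\beta.
$$
Then there is an estimator $\hat f$, linear in $Y$, such that for every $f\in\F$
$$
\max_j\frac{|E_f\hat f(y_j)-f(y_j)|}{w_j}\le1,\qquad
E_f\max_j\frac{|\hat f(y_j)-E_f\hat f(y_j)|}{w_j}\le K,
$$
where $K=K(N,1-2\alpha-\beta)$. In particular, the band $\hat f(y_j)\pm(1+K/\alpha)w_j$ is honest over $\F$.
\end{theorem}

So any width profile which an honest band achieves at $f=0$ is achieved at every $f$ by a non-adaptive band, up to a factor of order $(\log N)^{1/4}$. For $\alpha=\beta=0.05$ and $N\le10^6$, one has $K<2.6$. The function $0$ can be replaced by any $f_0\in(1-\gamma)\F$ with $0<\gamma\le1$. Indeed $f_0+\gamma\F\subset\F$, and the theorem applied to $\gamma\F$ gives the same conclusion with bias bound $1/\gamma$.

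The exponent can be seen on the factorial design $\{-1,1\}^d$, with $n=N=2^d$, $\Gamma=I$ and $f(x)=\ip{\theta}{x}$. There $\sn f=\Vert\theta\Vert_1$ and the minimax risk is of order $d/\sqrt n$, while the chi-square test detects every $f$ with $\sn f\ge Cd^{3/4}/\sqrt n$.

For H\"older balls we obtain the following.

\begin{theorem}
\label{thsep}
There are $c,C,L>0$, depending only on $r,s,B_r,B_s,\alpha,\beta$, with the following properties for every design in $[0,1]$ and every $\Gamma$.
\begin{itemize}
\item Let $C_n$ be honest over $\mathcal{P}(\rho)$ and have width $w$ on $\Sigma(s)$. If $\rho=0$ or $B_s<B_r$, then
\begin{equation}
\label{lbgen}
\max(\rho,w)\ge c\,R_n(r)\,(\log n)^{-1/4}.
\end{equation}
If $\Gamma$ is diagonal then, for all $\rho\ge0$ and $B_s\le B_r$,
\begin{equation}
\label{lbind}
\max(\rho,w)\ge c\,R_n(r).
\end{equation}
\item If $\rho\ge CR_n(r)$, some band is honest over $\mathcal{P}(\rho)$ and adaptive with constant $L$.
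\end{itemize}
\end{theorem}

With independent errors and $R_n(s)=o(R_n(r))$, the smallest separation is therefore of order $M_n(r)^{-r}$, for every design and every $r>0$. We make no claim about \eqref{lbgen} for general $\Gamma$ when $\rho>0$ and the radii are equal.

Very weak correlations suffice to reach the bound \eqref{lbgen}. Fix $1/(2s+1)<p_1<p_2<1/(2r+1)$. Let $\Omega$ be the set of powers of $4$ in $[n^{p_1},n^{p_2}]$, and let $m\simeq\log n$ be its cardinality. For $z=(z_\omega,z'_\omega)_{\omega\in\Omega}\in\R^{2m}$, put
$$
Q_z(x)=\sum_{\omega\in\Omega}\left(z_\omega\cos2\pi\omega x+z'_\omega\sin2\pi\omega x\right).
$$
With independent standard Gaussian vectors $\xi\in\R^n$ and $\zeta\in\R^{2m}$, consider
\begin{equation}
\label{example}
x_i=i/n,\qquad\varepsilon_i=\xi_i+r_n(r)\,Q_\zeta(x_i).
\end{equation}
For each $n$ these errors are stationary. Their correlations are $O(r_n(r)^2\log n)$.

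\begin{theorem}
\label{thex}
In model~\eqref{example}, $R_n(s)\simeq r_n(s)$ and $R_n(r)\simeq r_n(r)\log n$. Let $\rho_n^*=r_n(r)(\log n)^{3/4}$. There are $c,C,L>0$ such that, for $n$ large enough:
\begin{itemize}
\item every band which is honest over $\mathcal{P}(\rho)$ and has width $w$ on $\Sigma(s)$ satisfies $\max(\rho,w)\ge c\rho_n^*$;
\item some band is honest over $\mathcal{P}(C\rho_n^*)$ and adaptive with constant $L$, and some band is honest over the whole of $\Sigma(r)$ and has width $C\rho_n^*$ on $\Sigma(s)$.
\end{itemize}
\end{theorem}

Two consequences concern other norms. From now on, $G$ is a standard Gaussian vector and $|\cdot|$ is the Euclidean norm. Let $V$ be a normed space. Suppose that one observes $Af+G$ and wants to estimate $Hf\in V$, where $A$ and $H$ are linear and $f$ lies in a symmetric convex set. Let $R$ be the minimax expected error in the norm of $V$. Let $w^*$ be the infimum of the $w$ for which some confidence set has coverage at least $1-\alpha$ for all $f$, and diameter at most $w$ with $P_0$-probability at least $1-\beta$. Define $\mathrm{gain}(V)$ as the supremum of $R/w^*$ over all such problems with $0<w^*<\infty$.

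\begin{corollary}
\label{cornorm}
Every normed space $V$ of dimension $d$ satisfies
$$c(\log 2d)^{1/4}\le\mathrm{gain}(V)\le Cd^{1/4}.$$
Moreover $\mathrm{gain}(\ell_\infty^d)\simeq(\log2d)^{1/4}$ and $\mathrm{gain}(\ell_2^d)\simeq d^{1/4}$. The constants depend only on $\alpha$ and $\beta$.
\end{corollary}

\begin{corollary}
\label{coreuc}
Let $\Theta\subset\R^d$ be compact, convex and symmetric. Suppose that $n$ independent copies of $\theta+G$ suffice to test $\theta=0$ against $\{\theta\in\Theta:|\theta|\ge\rho\}$ with both errors at most $1/4$. Then $\lceil C\rho^2n^2\rceil$ copies suffice to estimate every $\theta\in\Theta$ with root mean square error at most $5\rho$, where $C$ is an absolute constant.
\end{corollary}

Theorem~3.1 of \cite{JP} gives such an inequality, with $\sqrt2$ in place of $5$, for sets invariant under all changes of coordinate signs and with an extra factor $\log(2d)$.

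Below, $c$ and $C$ denote positive constants which may change from line to line. They never depend on $n$, on the design or on $\Gamma$.

\subsection{Proof of the lower bounds}

Put $Af=\Gamma^{-1/2}(f(x_i))_{i\le n}$, so that $X=\Gamma^{-1/2}Y$ equals $Af+G$. Call a set $D$ of vectors \emph{$\delta$-detectable} if some measurable function $T$ with values in $[0,1]$ satisfies
$$
ET(\theta+G)-ET(G)\ge\delta\qquad\text{for all }\theta\in D.
$$
A set of functions is $\delta$-detectable if its image under $A$ is. We first recall the usual second moment bound \cite{IS}.

\begin{lemma}
\label{second}
If $\{\pm\theta_1,\dots,\pm\theta_N\}$ is $\delta$-detectable and $\nu$ is a probability vector, then $\sum_{i,j}\nu_i\nu_j\cosh\ip{\theta_i}{\theta_j}\ge1+4\delta^2$.
\end{lemma}

\begin{proof}
The likelihood ratio $\Lambda=\sum_j\nu_je^{-|\theta_j|^2/2}\cosh\ip{\theta_j}{G}$ has mean $1$, and $E\Lambda^2$ is the double sum. By the Cauchy--Schwarz inequality, $\delta\le E[(T(G)-\frac12)(\Lambda-1)]\le\frac12(E\Lambda^2-1)^{1/2}$.
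\end{proof}

The key step is the next proposition, proved in section~\ref{secprop}.

\begin{proposition}
\label{geo}
Let $D_1,\dots,D_N\subset\R^n$ be convex, and suppose that $D=\bigcup_j(D_j\cup-D_j)$ is $\delta$-detectable. Then there are vectors $a_j$ such that $\ip{a_j}{\theta}\ge1$ for all $\theta\in D_j$, and
$$
E\max_j|\ip{a_j}{G}|\le\min\left(K(N,\delta),\ \frac{\sup_{\theta\in D\cup\{0\}}|\theta|}{\sqrt{\log(1+4\delta^2)}}\right).
$$
\end{proposition}

Symmetry of the class turns these separating vectors into estimators.

\begin{lemma}
\label{linear}
Let $\F$ be a symmetric convex set, $A$ a linear map into $\R^n$ and $\ell_1,\dots,\ell_N$ linear forms. Suppose that $\{f\in\F:\max_j|\ell_j(f)|>1\}$ is $\delta$-detectable. Then there are vectors $a'_j$ such that
$$
\sup_{f\in\F}\max_j|\ell_j(f)-\ip{a'_j}{Af}|\le1,\qquad E\max_j|\ip{a'_j}{G}|\le K(N,\delta).
$$
\end{lemma}

\begin{proof}
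Apply Proposition~\ref{geo} to $D_j=\{Af:f\in\F,\ \ell_j(f)>1\}$. Let $f\in\F$ satisfy $\ell_j(f)>1$. For $1<u\le\ell_j(f)$, the vector $uAf/\ell_j(f)$ lies in $D_j$. Letting $u$ decrease to $1$, we get $\ip{a_j}{Af}\ge\ell_j(f)$. Hence the convex set
$$
\left\{\left(\ell_j(f)-1,\ \ell_j(f)-\ip{a_j}{Af}\right):f\in\F\right\}\subset\R^2
$$
does not meet the open positive quadrant. By separation, there is $\kappa_j\in[0,1]$ such that
$$
(1-\kappa_j)(\ell_j(f)-1)+\kappa_j\left(\ell_j(f)-\ip{a_j}{Af}\right)\le0\qquad\text{for all }f\in\F.
$$
With $a'_j=\kappa_ja_j$, this gives $\ell_j(f)-\ip{a'_j}{Af}\le1$. Replacing $f$ by $-f$ gives the other side.
\end{proof}

In the rest of this subsection, $\delta=1-2\alpha-\beta$.

\begin{proof}[Proof of Theorem~\ref{thmain}]
Let $T=0$ if $C_n(y_j)\subset[-w_j,w_j]$ for all $j$, and $T=1$ otherwise. Then $E_0T\le\alpha+\beta$. If $f\in\F$ and $|f(y_j)|>w_j$ for some $j$, honesty gives $E_fT\ge1-\alpha$. So Lemma~\ref{linear} applies to $\ell_j(f)=f(y_j)/w_j$, and we take $\hat f(y_j)=w_j\ip{a'_j}{X}$. The last assertion follows from Markov's inequality.
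\end{proof}

\begin{lemma}
\label{discrete}
Let $\gamma,\delta'\in(0,1]$. If $\{f\in\gamma\Sigma(r):\sn f>v\}$ is $\delta'$-detectable, then $R_n(r)\le Cv(\log n)^{1/4}$, where $C$ depends only on $r,B_r,\gamma,\delta'$.
\end{lemma}

\begin{proof}
Some open interval of length $1/(n+1)$ contains no design point. It carries a bump $f\in\gamma\Sigma(r)$ of height $cn^{-r}$, for which $Af=0$. Therefore $v\ge cn^{-r}$.

Let $N=\lceil n^{\max(r,1)}\rceil$, and apply Lemma~\ref{linear} to $\gamma\Sigma(r)$ and $\ell_j(f)=f(j/N)/v$. For $f\in\Sigma(r)$, the estimators $v\ip{a'_j}{X}$ of $f(j/N)$ have expected maximal error at most $v/\gamma+vK(N,\delta')$. Extend them to a step function. This adds at most $B_rN^{-\min(r,1)}\le B_rn^{-r}\le Cv$ to the error.
\end{proof}

Now let $C_n$ be honest over $\mathcal{P}(\rho)$ and have width $w$ on $\Sigma(s)$. Put $v=\max(\rho,w)$. The test which accepts when $C_n(y)\subset[-w,w]$ for all $y$ shows, as above, that $\{f\in\mathcal{P}(\rho):\sn f>w\}$ is $\delta$-detectable. Since $0\in\Sigma(s)$, it follows that
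\begin{equation}
\label{far}
\{f\in\Sigma(r):d(f,\Sigma(s))>v\}\quad\text{is $\delta$-detectable.}
\end{equation}

\begin{proof}[Proof of \eqref{lbgen}]
If $\rho=0$, Lemma~\ref{discrete} applies with $\gamma=1$.

Suppose that $B_s<B_r$. Let $\gamma=1-B_s/B_r$, and let $f_0\in\Sigma(s)$ be the constant function $B_s$. If $f\in\gamma\Sigma(r)$ and $\max f>v$, then $f_0+f\in\Sigma(r)$ and $d(f_0+f,\Sigma(s))>v$, so $f_0+f\in\mathcal{P}(\rho)$. Compute the band from the data $Y_i+B_s$. Let $T=0$ if it lies in $(-\infty,B_s+w]$ at every point, and $T=1$ otherwise. This test shows that $\{f\in\gamma\Sigma(r):\max f>v\}$ is $\delta$-detectable.

To obtain a two-sided test, let $q=\lceil6/\delta^2\rceil$ and draw independent standard Gaussian vectors $G_1,\dots,G_q$, with average $\bar G$. The vectors $X_l=X/\sqrt q+G_l-\bar G$ are independent with law $\mathcal{N}(Af/\sqrt q,I)$. Reject if the average of the $T(X_l)$ exceeds $ET(G)+\delta/2$. By Chebyshev's inequality, both errors are at most $1/6$ against every $f\in\gamma\Sigma(r)$ with $\max f>v\sqrt q$. Run this test on $X$ and on $-X$, and reject if either run does. We find that $\{f\in\gamma\Sigma(r):\sn f>v\sqrt q\}$ is $\frac12$-detectable, and Lemma~\ref{discrete} concludes.
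\end{proof}

For independent errors we use the following, proved in section~\ref{secind}.

\begin{proposition}
\label{ind}
Let $\Gamma$ be diagonal, $t>0$ and $0<\delta'\le1$. There are constants $c,C>0$ and an integer $M_0\ge1$ such that:
\begin{itemize}
\item if $S(t,M)\le1/2$, then $R_n(t)\le CM^{-t}$;
\item if $S(t,M)>1/2$, then $\{f\in\Sigma(t):\sn f\ge cM^{-t}\}$ is not $\delta'$-detectable;
\item if $S(r,M)>1/2$ and $M\ge M_0$, then $\{f\in\Sigma(r):d(f,\Sigma(s))\ge cM^{-r}\}$ is not $\delta'$-detectable.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of \eqref{lbind}]
Take $\delta'=\delta$, and let $M$ be the smallest integer at least $M_0$ with $S(r,M)>1/2$. By \eqref{far}, $v\ge cM^{-r}$. If $M>M_0$, then $R_n(r)\le C(M-1)^{-r}\le C2^rM^{-r}$. If $M=M_0$, then $R_n(r)\le B_r=B_rM_0^rM^{-r}$.
\end{proof}

For model~\eqref{example} we need some facts about the $Q_z$, proved in section~\ref{seclac}. We identify a function with the vector of its values at the design points where convenient.

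\begin{lemma}
\label{lac}
For $n$ large enough, there is a linear map $b:\R^n\to\R^{2m}$ such that, for all $z\in\R^{2m}$, all bounded $f$ and all $g\in\Sigma(s)$:
\begin{enumerate}
\item[(i)] $\frac12\sum_\omega|z_\omega|\le\sn{Q_z}\le\sqrt m\,|z|$ and $\Vert Q_z\Vert_{\mathcal{C}^r}\le Cn^{p_2r}\sqrt m\,|z|$;
\item[(ii)] $d(Q_z,\Sigma(s))\ge c\sum_\omega|z_\omega|-Cn^{-p_1s}$;
\item[(iii)] $b(Q_z)=z$, $|b(f)|\le C\sn f$, $|b(g)|\le Cn^{-p_1s}$ and $E|b(\xi)|^2\le Cm/n$.
\end{enumerate}
\end{lemma}

Write $\tau=r_n(r)$. By the choice of $p_1$ and $p_2$, the quantities $\tau n^{p_2r}$, $n^{-p_1s}/r_n(s)$ and $n^{-p_1s}/\tau$ all decrease like negative powers of $n$. In particular, for large $n$, $\tau Q_z\in\Sigma(r)$ whenever $z\in[-1,1]^{2m}$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thex}]
The statistician can add $\tau Q_\zeta$ to data from the standard model. Hence $R_n(s)\ge cr_n(s)$.

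Let $U$ be uniform on $\{-1,1\}^{2m}$ and $f=\tau Q_U$. Then $Y$ is a function of $(U+\zeta,\xi)$. Let $U'$ be a conditionally independent copy of $U$ given this pair. For any estimator, Lemma~\ref{lac}(i) gives
$$
2E\sn{\hat f-\tau Q_U}\ge\tau E\sn{Q_{U-U'}}\ge\frac\tau2\sum_\omega E|U_\omega-U'_\omega|.
$$
Each term of the sum is the same positive absolute constant. So $R_n(r)\ge c\tau m$.

Finally, let $f_z=\kappa\tau m^{-1/4}Q_z$ for $z\in\{-1,1\}^{2m}$, where $0<\kappa\le1$ satisfies $e^{\kappa^4}<1+4\delta^2$. Under $f_z$, the data are a function of $\kappa m^{-1/4}z+\zeta$ and $\xi$. If the set of the $f_z$ were $\delta$-detectable, the set of the vectors $\kappa m^{-1/4}z$ would be too. Lemma~\ref{second} with uniform weights would then give
$$1+4\delta^2\le\cosh(\kappa^2m^{-1/2})^{2m}\le e^{\kappa^4},$$
which is false. By \eqref{far}, some $f_z$ therefore has $d(f_z,\Sigma(s))\le v$. Lemma~\ref{lac}(ii) yields $v\ge c\tau m^{3/4}$.
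\end{proof}

\subsection{Proof of the upper bounds}

\subsubsection{Construction of $C_n$}
\label{secconstr}

As in \cite{HN,MM}, a test chooses between two bands. Let $\eta=\min(\alpha,\beta)/2$. For $t=r,s$, take an estimator $\hat f_t$ with risk at most $2R_n(t)$ on $\Sigma(t)$, and put $u_t=2R_n(t)/\eta$. Then $\sn{\hat f_t-f}\le u_t$ with probability at least $1-\eta$ for $f\in\Sigma(t)$.

Suppose that some test of $\Sigma(s)$ against the rest of $\mathcal{P}(\rho)$ has both errors at most $\eta$. Let $C_n$ be $\hat f_s\pm u_s$ if the test accepts, and $\hat f_r\pm u_r$ otherwise. This band covers every $f\in\mathcal{P}(\rho)$ with probability at least $1-2\eta\ge1-\alpha$. Since $u_s\le u_r$, it is adaptive with constant $4/\eta$.

When $\rho>2u_r$, such a test is obtained by accepting if $d(\hat f_r,\Sigma(s))\le u_r$. This completes the proof of Theorem~\ref{thsep}.

\subsubsection{Proof of honesty and adaptivity for the stationary errors}

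Section~\ref{secind} provides, for the equispaced design and large $n$, linear estimators $\mathcal{L}_t$ such that, for every function $F$ and every $u\in\R^n$,
\begin{equation}
\label{equi}
E\sn{\mathcal{L}_t(F+\xi)-F}\le C(1+\Vert F\Vert_{\mathcal{C}^t})\,r_n(t),\qquad\sn{\mathcal{L}_tu}\le C\max_i|u_i|.
\end{equation}

For $f\in\Sigma(s)$, apply $\mathcal{L}_s$ to $Y-Q_{b(Y)}=f+\xi-Q_{b(f)+b(\xi)}$. By Lemma~\ref{lac},
$$
R_n(s)\le Cr_n(s)+C\sqrt m\left(n^{-p_1s}+\sqrt{m/n}\right)\le Cr_n(s).
$$
For $f\in\Sigma(r)$, put $F=f+\tau Q_\zeta$ and $\hat F=\mathcal{L}_rY$. Conditioning on $\zeta$ and using $E\Vert F\Vert_{\mathcal{C}^r}\le C$, we get
\begin{equation}
\label{Fhat}
E_f\sn{\hat F-F}\le C\tau.
\end{equation}
Hence $R_n(r)\le C\tau+\tau\sqrt m\,E|\zeta|\le C\tau m$.

By \eqref{Fhat} and Chebyshev's inequality for $|\zeta|^2$, there is a constant $C_0$ such that the event
$$
\mathcal{E}=\left\{\sn{\hat F-F}\le C_0\tau,\ |\zeta|\le\sqrt{2m}+C_0\right\}
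$$
has probability at least $1-\eta/2$ for every $f\in\Sigma(r)$. Define
$$
\hat\Sigma=\left\{g\in\Sigma(s):\sn{\hat F-g-\tau Q_z}\le C_0\tau\text{ for some }z\text{ with }|z|\le\sqrt{2m}+C_0\right\}.
$$
If $f\in\Sigma(s)$, then $f\in\hat\Sigma$ on $\mathcal{E}$.

\begin{lemma}
\label{close}
There is a constant $C^*$ such that, for large $n$ and every $f\in\Sigma(r)$,
$$P_f\left(\sn{g-f}\le C^*\tau m^{3/4}\text{ for all }g\in\hat\Sigma\right)\ge1-\eta.$$
\end{lemma}

\begin{proof}
Let $\mu=b(f)/\tau$, which is not random. Suppose that $\mathcal{E}$ holds and that $g\in\hat\Sigma$, with associated vector $z$. Then $\sn{f-g-\tau Q_{z-\zeta}}\le2C_0\tau$. Applying $b$ and Lemma~\ref{lac}(iii), we obtain $|\mu+\zeta-z|\le C_1$. This has two consequences:
\begin{align}
\sn{f-g}&\le2C_0\tau+\tau\sqrt m\,(|\mu|+C_1),\label{one}\\
|\mu+\zeta|^2&\le(\sqrt{2m}+C_0+C_1)^2\le2m+C_2\sqrt m.\label{two}
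\end{align}
Choose $C_3\ge2C_2$ such that $16/C_3^2+16/C_3\le\eta/2$. If $|\mu|^2\le C_3\sqrt m$, then \eqref{one} gives the claim on $\mathcal{E}$.

Otherwise, note that $|\mu+\zeta|^2$ has mean $2m+|\mu|^2$ and variance $4m+4|\mu|^2$. Inequality~\eqref{two} requires a deviation from the mean of at least $|\mu|^2/2$. Its probability is thus at most $16(m+|\mu|^2)/|\mu|^4\le\eta/2$. When $\mathcal{E}$ holds and \eqref{two} fails, $\hat\Sigma$ is empty.
\end{proof}

The test which accepts when $\hat\Sigma\ne\emptyset$ therefore has both errors at most $\eta$ for $\rho>C^*\tau m^{3/4}$. Section~\ref{secconstr} turns it into an honest adaptive band.

For the second band, take $C_n(y)=\sup_{g\in\hat\Sigma}g(y)\pm C^*\tau m^{3/4}$ if $\hat\Sigma\ne\emptyset$, and $C_n(y)=[-B_r,B_r]$ otherwise. By Lemma~\ref{close} it is honest over $\Sigma(r)$, and it has width $2C^*\tau m^{3/4}$ on $\Sigma(s)$. Theorem~\ref{thex} is proved.

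\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cornorm}]
Let $w>w^*$ and $\delta=1-2\alpha-\beta$. The test which accepts when the confidence set lies in the ball of radius $w$ about $0$ shows that $\{f:\Vert Hf\Vert>w\}$ is $\delta$-detectable. For $V=\ell_\infty^d$, Lemma~\ref{linear} gives $R\le w(1+K(d,\delta))$.

In general, take a $\frac12$-net $u_1,\dots,u_N$ of the dual unit sphere with $N\le5^d$, so that $\Vert x\Vert\le2\max_j|u_j(x)|$. Lemma~\ref{linear} gives estimators $\hat u_j$ of $u_j(Hf)$ with expected maximal error at most $w(1+K(N,\delta))$. A minimiser over $x\in V$ of $\max_j|u_j(x)-\hat u_j|$ then has risk at most $4w(1+K(N,\delta))\le Cwd^{1/4}$.

For the lower bounds, suppose that $H:\R^q\to V$ satisfies $|f|\le\Vert Hf\Vert\le2|f|$. By Milman's form of Dvoretzky's theorem \cite{MS}, such a map always exists for some $q\ge c\log2d$. For $\ell_2^d$ we can take $q=d$. Observe $X=f+G$ with $f\in\R^q$ unrestricted. Replacing an estimator by a nearest point of $H\R^q$ at most doubles its error, so $R\ge c\sqrt q$. On the other hand, report $\{Hf:|f|\le C'q^{1/4}\}$ if $|X|^2\le q+C\sqrt q$, and all of $V$ otherwise. For $C$ and then $C'$ large enough, Chebyshev's inequality shows that this set has the required coverage and that $w^*\le4C'q^{1/4}$.
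\end{proof}

\begin{proof}[Proof of Corollary~\ref{coreuc}]
Let $(u_j)$ be a $\frac12$-net of the Euclidean unit sphere. Apply Proposition~\ref{geo}, with $\delta=1/2$, to
$$D_j=\{\sqrt n\,\theta:\theta\in\Theta,\ |\theta|\le2\rho,\ \ip{u_j}{\theta}\ge\rho\}.$$
The seminorm $\Vert x\Vert_*=\sqrt n\max_j|\ip{a_j}{x}|$ satisfies $E\Vert G\Vert_*\le C\rho n$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}\Vert G\Vert_*\le n\max_j|a_j|^2\le\frac\pi2(E\Vert G\Vert_*)^2$, so $E\Vert G\Vert_*^2\le C\rho^2n^2$.

If $\theta\in\Theta$ and $|\theta|\ge2\rho$, then $2\rho\sqrt n\,\theta/|\theta|$ lies in some $D_j$. Hence $|\theta|\le2\rho\max(1,\Vert\theta\Vert_*)$ on $\Theta$.

The average of $n'$ copies is $\bar X=\theta+G/\sqrt{n'}$. Let $\hat\theta$ minimise $\Vert\bar X-\cdot\,\Vert_*$ over $\Theta$. Then $(\hat\theta-\theta)/2$ belongs to $\Theta$ and has seminorm at most $\Vert G\Vert_*/\sqrt{n'}$. So $|\hat\theta-\theta|\le4\rho(1+\Vert G\Vert_*/\sqrt{n'})$, and the claim follows.
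\end{proof}

\section{Auxiliary results}
\label{secaux}

Section~\ref{secprop} contains the duality argument behind Proposition~\ref{geo}. Section~\ref{secind} deals with independent errors and proves Theorem~\ref{thrate}. Section~\ref{seclac} derives Lemma~\ref{lac} from classical facts on trigonometric series.

\subsection{Proof of Proposition~\ref{geo}}
\label{secprop}

We take $a_j=0$ when $D_j$ is empty, and discard these indices. Put
$$\Psi(a)=E\max_j|\ip{a_j}{G}|.$$
This is a norm on $(\R^n)^N$, and $\Psi(a)\ge\sqrt{2/\pi}\max_j|a_j|$.

It is enough to treat compact $D_j$. Indeed, choose a dense sequence in each $D_j$, and apply the compact case to the convex hulls of the first $l$ terms. The resulting vectors stay bounded as $l\to\infty$, and any limit point has the required properties.

So let the $D_j$ be compact, convex and nonempty. They do not contain $0$, since $D$ is detectable. The closed convex sets
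$$
\mathcal{K}_j=\{a\in\R^n:\ip{a}{\theta}\ge1\text{ for all }\theta\in D_j\}
$$
are therefore nonempty. Let $W>0$ be the minimum of $\Psi$ on $\prod_j\mathcal{K}_j$. We have to bound $W$.

\begin{lemma}
\label{polar}
Let $\mu\in\R^n$ and $h>0$ satisfy $\ip{a}{\mu}\ge h$ for all $a\in\mathcal{K}_j$. Then $\kappa\mu\in D_j$ for some $\kappa\in(0,1/h]$.
\end{lemma}

\begin{proof}
The set $D'=\{u\theta:u\ge1,\ \theta\in D_j\}$ is closed and convex, and the claim is that $\mu/h\in D'$. If not, there is a vector $e$ with $\ip{e}{\mu/h}<\gamma=\inf_{\theta\in D'}\ip{e}{\theta}$. Since $\gamma$ is finite and $D'$ is stable under dilation by factors at least $1$, we have $\gamma\ge0$.

If $\gamma>0$, then $e/\gamma\in\mathcal{K}_j$ and $\ip{e/\gamma}{\mu}<h$, a contradiction. If $\gamma=0$, take $a\in\mathcal{K}_j$. Then $a+ue\in\mathcal{K}_j$ for all $u\ge0$, and $\ip{a+ue}{\mu}\to-\infty$ as $u\to\infty$, again a contradiction.
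\end{proof}

\begin{lemma}
\label{prior}
There are a set of indices $J$, points $\theta_j\in D_j$ and weights $\nu_j>0$, $j\in J$, with sum $1$, such that
\begin{equation}
\label{subg}
\sum_{j\in J}\nu_j\cosh\ip{\theta_j}{u}\le\exp\left(|u|^2/W^2\right)\qquad\text{for all }u\in\R^n.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal{V}$ be the set of all $(E[\varphi_j(G)G])_{j\le N}$, where the $\varphi_j$ are measurable and $\sum_j|\varphi_j|\le1$. It is convex. It is also compact, as a continuous linear image of a weakly compact subset of $L^2$. Moreover
$$\Psi(a)=\max_{v\in\mathcal{V}}\sum_j\ip{a_j}{v_j}.$$
For a bilinear form on two convex sets, one of which is compact, the infimum and the maximum may be exchanged \cite{Sion}. So there is $v\in\mathcal{V}$, given by some $(\varphi_j)$, with
$$
W=\sum_j\inf_{a\in\mathcal{K}_j}\ip{a}{v_j}.
$$
Each infimum is finite. It is then nonnegative, because $\mathcal{K}_j$ is stable under dilation by factors at least $1$.

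Let $\pi_j=E|\varphi_j(G)|$, so that $\sum_j\pi_j\le1$. We drop the indices with $\pi_j=0$, for which $v_j=0$. Put
$$\mu_j=v_j/\pi_j,\qquad h_j=\inf_{a\in\mathcal{K}_j}\ip{a}{\mu_j}.$$
Then $\sum_j\pi_jh_j=W$, and so $\sum_j\pi_jh_j^2\ge W^2$. The vector $\mu_j$ is the mean of $\mathrm{sign}(\varphi_j(G))\,G$ under the probability with density $|\varphi_j(G)|/\pi_j$. Since $\cosh-1$ is convex, even and nonnegative, Jensen's inequality gives
\begin{equation}
\label{jensen}
\sum_j\pi_j\left(\cosh\ip{\mu_j}{u}-1\right)\le E\sum_j|\varphi_j(G)|\left(\cosh\ip{G}{u}-1\right)\le e^{|u|^2/2}-1.
\end{equation}

Let $h=W/\sqrt2$ and $J=\{j:h_j\ge h\}$. Then
$$Z=\sum_{j\in J}\pi_jh_j^2\ge W^2-h^2=h^2.$$
For $j\in J$, set $\nu_j=\pi_jh_j^2/Z$. By Lemma~\ref{polar}, choose $\theta_j=\kappa_j\mu_j\in D_j$ with $0<\kappa_j\le1/h_j$. The power series of $\cosh$ shows that
\begin{equation}
\label{cosh}
\cosh(\kappa x)-1\le\kappa^2(\cosh x-1)\qquad\text{for }0\le\kappa\le1.
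\end{equation}
We use this with $\kappa=\kappa_jh\le h/h_j$, and then \eqref{jensen}:
$$
\sum_{j\in J}\nu_j\left(\cosh\ip{\theta_j}{u}-1\right)\le\frac{h^2}{Z}\sum_{j\in J}\pi_j\left(\cosh\ip{\mu_j}{u/h}-1\right)\le e^{|u|^2/(2h^2)}-1.
$$
As $2h^2=W^2$, this is \eqref{subg}.
\end{proof}

We now use \eqref{subg} twice. First, with $u=\theta_j$ and Lemma~\ref{second}, it gives
\begin{equation}
\label{energy}
1+4\delta^2\le\sum_{i,j\in J}\nu_i\nu_j\cosh\ip{\theta_i}{\theta_j}\le\sum_{j\in J}\nu_j\exp\left(|\theta_j|^2/W^2\right).
\end{equation}
This already proves that $W^2\log(1+4\delta^2)\le\sup_{\theta\in D}|\theta|^2$.

Second, keeping a single term of \eqref{subg}, we have $\frac12\nu_je^{\ip{\theta_j}{u}}\le e^{|u|^2/W^2}$. The choice $u=W^2\theta_j/2$ yields
$$
|\theta_j|^2\le\frac{4}{W^2}\log\frac{2}{\nu_j}.
$$
This step is the familiar level-one inequality; see \cite{Tal}. If $W\le\sqrt2$ we are done. Otherwise $x\mapsto x^{4/W^4}$ is concave, and \eqref{energy} gives
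$$
1+4\delta^2\le\sum_{j\in J}\nu_j\left(\frac2{\nu_j}\right)^{4/W^4}\le(2N)^{4/W^4}.
$$
Thus $W^4\le4\log(2N)/\log(1+4\delta^2)$. In both cases $W\le K(N,\delta)$, and Proposition~\ref{geo} is proved.

\subsection{Independent errors}
\label{secind}

Here $\Gamma=\mathrm{diag}(\sigma_i^2)$, $k=k(t)$ and $e_l=M^{-2t}\lambda_l$.

\subsubsection{Piecewise polynomial estimator}

Assume that $S(t,M)\le1/2$. Every $\lambda_l$ is then positive. Let $\mathcal{L}_tY$ equal, on each $I_l$, the unique polynomial $p$ of degree at most $k$ which minimises $\sum_{x_i\in I_l}(Y_i-p(x_i))^2/\sigma_i^2$.

\begin{lemma}
\label{ls}
For every function $F$, $E\sn{\mathcal{L}_t(F+\varepsilon)-F}\le(\Vert F\Vert_{\mathcal{C}^t}+C)M^{-t}$, where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
Fix $I_l$. Let $\Phi$ be the matrix with rows $\sigma_i^{-1}(1,x_i,\dots,x_i^k)$ for $x_i\in I_l$, and let $\Phi_J$ be its submatrix on a set $J$ of $k+1$ rows. Cramer's rule and the Cauchy--Binet formula give Jacobi's identity
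$$
\mathcal{L}_tF=\frac{\sum_J\det(\Phi_J)^2\,p_J}{\sum_J\det(\Phi_J)^2}\qquad\text{on }I_l.
$$
The sums run over the $J$ with distinct nodes, and $p_J$ interpolates $F$ at these nodes. Call them $z_0,\dots,z_k$. For any other $y\in I_l$, Newton's formula with divided differences reads
$$
F(y)-p_J(y)=\left(F[z_1,\dots,z_k,y]-F[z_0,\dots,z_k]\right)\prod_{j=1}^k(y-z_j).
$$
Both divided differences are values of $F^{(k)}/k!$ on $I_l$. Hence $|F-p_J|\le\Vert F\Vert_{\mathcal{C}^t}M^{-t}$ on $I_l$. The same bound holds for the convex combination $\mathcal{L}_tF$.

The variable $\chi_l^2=\sum_{x_i\in I_l}(\mathcal{L}_t\varepsilon)(x_i)^2/\sigma_i^2$ is chi-square with $k+1$ degrees of freedom, and $\sup_{I_l}|\mathcal{L}_t\varepsilon|^2\le\chi_l^2/\lambda_l$. Since $Ee^{\chi_l^2/4}=2^{(k+1)/2}$, we have for $u\ge2$
$$
P\left(\sn{\mathcal{L}_t\varepsilon}>uM^{-t}\right)\le2^{(k+1)/2}\sum_le^{-u^2e_l/4}\le2^{(k+1)/2}S(t,M)^{u^2/4}.
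$$
It remains to integrate over $u$.
\end{proof}

This proves the first point of Proposition~\ref{ind}.

\subsubsection{Proof of Proposition~\ref{ind} and of Theorem~\ref{thrate}}

Assume now that $S(t,M)>1/2$. Let $p_l$ attain the minimum defining $\lambda_l$. Fix a nonzero smooth function $\psi$ with values in $[0,1]$ and support in $[1/4,3/4]$, and put
$$
f_l(x)=\kappa M^{-t}p_l(x)\,\psi(Mx-l+1).
$$
When $I_l$ is rescaled to $[0,1]$, $p_l$ belongs to the compact set of polynomials of degree at most $k$ and sup-norm $1$. So $f_l\in\Sigma(t)$ for a small enough constant $\kappa$, which we also choose with $\kappa^2\le\delta'$.

For $p$ in that compact set, $p\psi$ is nonzero and vanishes on an interval, so it is not a polynomial. By compactness, $\sn{f_l}\ge cM^{-t}$, and $f_l$ is at distance at least $cM^{-t}$, on $I_l$, from every polynomial of degree at most $k(s)$. For $t=r$, Taylor's formula gives
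$$d(f_l,\Sigma(s))\ge cM^{-r}-B_sM^{-s},$$
which is at least $cM^{-r}/2$ once $M\ge M_0$.

The vectors $Af_l$ are orthogonal, and $|Af_l|^2\le\kappa^2e_l$. Take $\nu_l=e^{-e_l}/S(t,M)$. By \eqref{cosh} and the bound $\cosh x-1\le e^x/2$ for $x\ge0$,
$$
\sum_{l,l'}\nu_l\nu_{l'}\cosh\ip{Af_l}{Af_{l'}}-1\le\frac{\kappa^4}2\sum_l\nu_l^2e^{e_l}=\frac{\kappa^4}{2S(t,M)}<4\delta'^2.
$$
By Lemma~\ref{second}, the set of the $\pm f_l$ is not $\delta'$-detectable. Proposition~\ref{ind} follows.

To prove Theorem~\ref{thrate}, let $M=M_n(t)$. If $M=1$, then $R_n(t)\le B_t$. Otherwise $R_n(t)\le C(M-1)^{-t}\le C2^tM^{-t}$. Conversely, take $\delta'=1/2$ and $v=cM^{-t}$ in the second point of Proposition~\ref{ind}. If an estimator has risk at most $R'$ on $\Sigma(t)$, the test which rejects when $\sn{\hat f}>v/2$ has both errors at most $2R'/v$ against $\{f\in\Sigma(t):\sn f\ge v\}$. Hence $1-4R'/v<1/2$, that is $R'>v/8$.

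Finally, consider the standard model with $\sigma=1$. Riemann sums converge uniformly over our compact set of polynomials, so $\lambda_l\simeq n/M$ when $n/M$ is large. Then
$$Me^{-CnM^{-2t-1}}\le S(t,M)\le Me^{-cnM^{-2t-1}},$$
and $M_n(t)\simeq(n/\log n)^{1/(2t+1)}$ for every $t>0$. Lemma~\ref{ls} with $M=M_n(t)-1$ gives the first half of \eqref{equi}. The second half holds because least squares is an orthogonal projection, so that $\lambda_l\sup_{I_l}|\mathcal{L}_tu|^2\le\sum_{x_i\in I_l}u_i^2$.

\subsection{Lacunary polynomials}
\label{seclac}

We prove Lemma~\ref{lac} with Sidon's argument by Riesz products and with Jackson's theorem; both are in \cite{Zyg}.

The upper bounds in (i) follow from the Cauchy--Schwarz inequality, since $\cos2\pi\omega x$ and $\sin2\pi\omega x$ have $\mathcal{C}^r$ norm at most $C\omega^r$. For the lower bound, put
$$
\Pi(x)=\prod_{\omega\in\Omega}\left(1+\mathrm{sign}(z_\omega)\cos2\pi\omega x\right)\ge0.
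$$
An integer has at most one representation as a sum of distinct powers of $4$ with signs. Hence $\int_0^1\Pi=1$ and $\int_0^1Q_z\Pi=\frac12\sum_\omega|z_\omega|$, which proves (i).

Let $q=k(s)+1$, and let $\phi$ be the multiple of $\sin^{2q}\pi x$ with integral $1$. It is a trigonometric polynomial of degree $q$. Take $n$ so large that $\omega_0=\min\Omega>q$ and $2n^{p_2}+q<n$. If all frequencies of a trigonometric polynomial are multiples of $\omega_0$, multiplying it by $\phi$ does not change its integral.

For $g\in\Sigma(s)$, the function $g\phi$ and its first $k(s)$ derivatives vanish at $0$ and $1$. Its periodic extension thus has bounded $\mathcal{C}^s$ norm. By Jackson's theorem, there is a trigonometric polynomial $P_g$ of degree smaller than $n^{p_1}$ with
\begin{equation}
\label{jackson}
\sn{g\phi-P_g}\le Cn^{-p_1s}.
\end{equation}
The frequencies of $\Pi-1$ are nonzero multiples of $\omega_0$, so $\int_0^1P_g(\Pi-1)=0$. As $\int_0^1|\Pi-1|\le2$, we obtain
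$$
2\sn\phi\,\sn{Q_z-g}\ge\int_0^1(Q_z-g)\,\phi\,(\Pi-1)\ge\frac12\sum_\omega|z_\omega|-Cn^{-p_1s}.
$$
This is (ii).

For (iii), define
$$
b(u)=\frac2n\sum_{i=1}^nu_i\,\phi(x_i)\left(\cos2\pi\omega x_i,\ \sin2\pi\omega x_i\right)_{\omega\in\Omega}.
$$
For a trigonometric polynomial of degree smaller than $n$, the average over the design equals the integral. Therefore $b(Q_z)=z$. For the same reason, the $2m$ functions $\sqrt2\cos2\pi\omega x$ and $\sqrt2\sin2\pi\omega x$ are orthonormal for the uniform law on the design, and orthogonal to $P_g$. Bessel's inequality gives $|b(f)|\le\sqrt2\,\sn{f\phi}$ and $|b(g)|\le\sqrt2\,\sn{g\phi-P_g}$, and the latter is bounded by \eqref{jackson}. Lastly, $E|b(\xi)|^2=4mn^{-2}\sum_i\phi(x_i)^2\le Cm/n$.

\begin{thebibliography}{99}

\bibitem{APV} P. Abdalla, G. Paouris and R. Vershynin. On the geometry of Gaussian mean shift detection. arXiv:2611.14264, 2026.

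\bibitem{AK} T. B. Armstrong and M. Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683, 2018.

\bibitem{Baraud} Y. Baraud. Confidence balls in Gaussian regression. \emph{Ann. Statist.} 32, 528--551, 2004.

\bibitem{Bull} A. D. Bull. Honest adaptive confidence bands and self-similar functions. \emph{Electron. J. Stat.} 6, 1490--1516, 2012.

\bibitem{CL} T. T. Cai and M. G. Low. An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.} 32, 1805--1840, 2004.

\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Anti-concentration and honest, adaptive confidence bands. \emph{Ann. Statist.} 42, 1787--1818, 2014.

\bibitem{Donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270, 1994.

\bibitem{Gaiffas} S. Ga\"iffas. Sharp estimation in sup norm with random design. arXiv:math/0509634, 2005.

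\bibitem{GW} C. Genovese and L. Wasserman. Adaptive confidence bands. \emph{Ann. Statist.} 36, 875--905, 2008.

\bibitem{GN} E. Gin\'e and R. Nickl. Confidence bands in density estimation. \emph{Ann. Statist.} 38, 1122--1170, 2010.

\bibitem{GJN} A. Goldenshluger, A. Juditsky and A. Nemirovski. Hypothesis testing by convex optimization. \emph{Electron. J. Stat.} 9, 1645--1712, 2015.

\bibitem{HN} M. Hoffmann and R. Nickl. On adaptive inference and confidence bands. \emph{Ann. Statist.} 39, 2383--2409, 2011.

\bibitem{IS} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{JP} Z. Jia and Y. Polyanskiy. Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734, 2025.

\bibitem{JN} A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. \emph{Electron. J. Stat.} 14, 458--502, 2020.

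\bibitem{Li} K.-C. Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17, 1001--1008, 1989.

\bibitem{Low} M. G. Low. On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554, 1997.

\bibitem{MM} P.-Y. Mass\'e and W. Meiniel. Adaptive confidence bands in the nonparametric fixed design regression model. arXiv:1207.3975, 2012.

\bibitem{MS} V. D. Milman and G. Schechtman. \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Lecture Notes in Mathematics 1200, Springer, 1986.

\bibitem{PR} T. Patschkowski and A. Rohde. Locally adaptive confidence bands. \emph{Ann. Statist.} 47, 349--381, 2019.

\bibitem{RvdV} J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34, 229--253, 2006.

\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176, 1958.

\bibitem{Stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053, 1982.

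\bibitem{Tal} M. Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica} 16, 243--258, 1996.

\bibitem{Zyg} A. Zygmund. \emph{Trigonometric Series}, second edition. Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
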